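\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{protocol}{Protocol}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Nb}{\bar{\mathcal N}}

\begin{document}

\title{Parameter-Free Dynamic Max-Consensus in Anonymous Networks in Time Linear in the Diameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we study how anonymous, synchronous agents can track the maximum of their time-varying inputs over a connected undirected network that stays fixed between occasional changes. The protocol of Deplano, Franceschelli and Giua for unknown diameter $\delta$ needs a parameter larger than the input rate $\Pi$. Its error bound exceeds $(2\delta+1)\Pi$, it has a steady-state error, and its convergence time grows with the initial error. We give a protocol that uses no knowledge of the network or of $\Pi$. From any state, its tracking error is at most $2\delta\Pi$ after $12\delta+8$ steps without a network change, and its steady-state error is zero. Each agent stores and broadcasts at most $25$ real values and a constant number of integers, the largest of which is an unbounded clock. With growing memory, the same error is reached in $\delta+1$ steps, which is optimal. The bound $2\delta\Pi$ is sharp for deterministic anonymous protocols whose convergence time does not depend on future inputs: it cannot be lowered at one diameter without being exceeded at another. The results carry over to min-consensus and to network size estimation.
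\end{abstract}

\section{Introduction}

In dynamic max-consensus, every agent of a network measures a signal and must follow the largest of all the signals by talking to its neighbors. The task arises in synchronization and in the estimation of network parameters. Its difficulty lies in forgetting. When the largest signal falls, or its owner leaves, an old value keeps circulating, and anonymous agents must tell it apart from a valid value that comes from far away.

Deplano, Franceschelli and Giua \cite{DFG} gave two solutions for networks of diameter $\delta$ whose inputs move by at most $\Pi$ per step. Their approximate protocol (ADMC) subtracts a constant $\alpha>\Pi$ from every relayed value. Their main result \cite[Theorem~1]{DFG} gives the error bound and convergence time
\begin{equation}\label{eq:source}
\varepsilon=(\delta+1)\Pi+\alpha\delta,\qquad
T^c=\max\left\{\delta,\left\lceil\frac{H}{\alpha-\Pi}\right\rceil\right\},
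\end{equation}
where $H$ is the initial excess of the largest state over the largest input. With constant inputs an error of up to $\alpha\delta$ remains, so $\alpha$ trades accuracy against speed. Their exact protocol (EDMC) has error at most $(\Delta+1)\Pi$, but it needs a known bound $\Delta\ge\delta$ and stores $\Delta+1$ values.

\textbf{Literature review.} A self-tuned decrement \cite{selftuning} softens the trade-off in \eqref{eq:source} and gives a small steady-state error. The scalar protocol of \cite{BinParisini} converges either uniformly or exactly, depending on its tuning. The ADMM-based protocol of \cite{ADMM} converges linearly and uses variables for each link. In continuous time, where information is not limited to one hop per step, exact finite-time tracking is possible \cite{Furchi}. Outdated maxima in open gossip networks are treated in \cite{Abdelrahim}.

A second line of work guarantees a correct output once the quantity to be computed stops changing. It includes maximum tracking with pointers to neighbors \cite{HOT}, self-stabilizing election in $O(\delta)$ steps with identifiers \cite{KK}, universal self-stabilizing protocols that store large views of the network \cite{BV,DLV}, and protocols for switching graphs based on ages \cite{MinMax} or on a doubling time-to-live \cite{PD}. These results do not address the size of the error while the maximum keeps moving.

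We use several known ideas. Our first protocol runs the recursion of EDMC without truncation. Running staggered copies of max-consensus is the replicated gossip of \cite{PBV}, where the lifetime of a copy is a design parameter. Doubling an insufficient lifetime appears, for instance, in \cite{PD}. The ``minimum plus one'' clock (see \cite{clocks}) and local checking followed by a reset \cite{APVD} are standard in self-stabilization. The lower bound uses the symmetry argument of \cite{Angluin}.

\textbf{Main contribution.} We remove both the parameter and the trade-off in \eqref{eq:source}, in the network model of \cite{DFG}. Without knowing $\delta$ or $\Pi$, and from any state, the agents reach tracking error at most $2\delta\Pi$ and zero steady-state error. This takes $\delta+1$ steps with growing memory (Theorem~\ref{th:fast}). It takes $12\delta+8$ steps with $25$ real values and a constant number of integers, including an unbounded clock (Theorem~\ref{th:main}, our main result). Theorem~\ref{th:lower} gives lower bounds on error and time for deterministic anonymous protocols. To our knowledge, two ingredients are new: an output rule that selects the oldest computation still bringing news, and a locally checkable certificate that the lifetime in use is not too large for the network.

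\section{Open Dynamical Systems}

Let $\mathbb N=\{0,1,\dots\}$. At time $k\in\mathbb N$ the network is a connected undirected graph $\mathcal G_k=(V_k,E_k)$ with at least two agents. Agent $i$ has an input $u^i_k\in\mathbb R$, a state $x^i_k$, and an output $y^i_k\in\mathbb R$ determined by its state. Its set of neighbors is $\mathcal N^i_k$, and $\Nb^i_k=\mathcal N^i_k\cup\{i\}$. An arriving agent starts in a fixed \emph{blank} state. Every remaining agent applies the same deterministic rule
\begin{equation}\label{eq:model}
x^i_{k+1}=f\big(x^i_k,\{x^j_k:j\in\mathcal N^i_k\},u^i_k\big),
\end{equation}
whose second argument is a multiset. There are no identifiers or link labels, and agents are not told when the network changes. As in \cite{DFG}, the state at time $k+1$ uses the input at time $k$.

While the graph is fixed we drop its time index. We write $d(i,j)$ for the distance, $\eta_i=\max_jd(i,j)$ for the eccentricity of $i$, and $\delta=\max_i\eta_i$ for the diameter. Note that $1\le\eta_i\le\delta\le2\eta_i$.

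\section{Problem statement}

The quantity to be tracked and the tracking error are
\[
\bar u_k=\max_{i\in V_k}u^i_k,\qquad e_k=\max_{i\in V_k}|y^i_k-\bar u_k|.
\]
Fix a time $k_0$, typically that of a change in the network.

\begin{assumption}\label{as:dwell}
The graph is constant on $[k_0,k_0+\Upsilon]$, where $\Upsilon\le\infty$.
\end{assumption}

\begin{assumption}\label{as:rate}
There is $\Pi\ge0$ such that $|u^i_{k+1}-u^i_k|\le\Pi$ for all agents and all $k_0\le k<k_0+\Upsilon$.
\end{assumption}

\begin{definition}
A protocol has \emph{error bound} $\varepsilon$ with \emph{convergence time} $T^c$ if $e_k\le\varepsilon$ whenever $k_0+T^c\le k\le k_0+\Upsilon$.
\end{definition}

\begin{problem}\label{pr:main}
Design a single rule \eqref{eq:model}, independent of the graph and of $\Pi$, whose error bound vanishes for $\Pi=0$ and whose convergence time depends only on $\delta$, whatever the states at time $k_0$.
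\end{problem}

Since the states at $k_0$ are arbitrary, every earlier history of arrivals, departures and faults is covered. As for EDMC in \cite{DFG}, we do not distinguish a transient time from the convergence time, and we claim nothing before $k_0+T^c$.

\section{Dynamic Max-Consensus Protocols}

We solve Problem~\ref{pr:main} in two ways.
\begin{enumerate}
\item The \emph{Fast Dynamic Max-Consensus} (FDMC) Protocol has the least possible convergence time, but its memory grows by one real value per step.
\item The \emph{Compact Dynamic Max-Consensus} (CDMC) Protocol has the same error bound with a constant number of variables.
\end{enumerate}

\subsection{Consensus with Growing Memory}

Agent $i$ stores its output and a list $x^{i0},x^{i1},\dots$ in $\mathbb R\cup\{-\infty\}$ with finitely many finite entries. The blank list has none.

\begin{protocol}[FDMC]\label{p:fast}
At time $k$, agent $i$ sets
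\[
x^{i0}_{k+1}=u^i_k,\qquad x^{i\ell}_{k+1}=\max_{j\in\Nb^i}x^{j,\ell-1}_k\quad(\ell\ge1).
\]
Its output is $y^i_{k+1}=x^{i\ell^*}_{k+1}$, where $\ell^*$ is the largest $\ell\ge1$ with $x^{i\ell}_{k+1}>x^{i,\ell-1}_k$, or $\ell^*=1$ if there is none.
\end{protocol}

A static max-consensus thus starts at every step, and the agent reports the oldest one whose value has just increased. No computation can increase for more than $\delta$ steps, so outdated values are ignored although $\delta$ is unknown.

\begin{theorem}[FDMC Protocol: Tracking Error]\label{th:fast}
Let the agents run Protocol~\ref{p:fast} under Assumptions~\ref{as:dwell}--\ref{as:rate}, from arbitrary states at time $k_0$. Then, for $k_0+\delta+1\le k\le k_0+\Upsilon$ and every agent $i$,
\[
|y^i_k-\bar u_k|\le2\eta_i\Pi\le2\delta\Pi .
\]
\end{theorem}
\begin{IEEEproof}See the Appendix.\end{IEEEproof}

\subsection{Consensus with a Constant Number of Variables}

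To save memory, an agent keeps only evenly spaced computations. Their spacing and lifetime are proportional to a \emph{period} $B$, which grows when news arrives from far away. A period inherited from an earlier, larger network could be far too long. Each period therefore comes with a certificate that $\delta\ge3B-1$, and a false certificate causes a reset.

The state of an agent has four parts.
\begin{itemize}
\item A \emph{clock} $c\in\mathbb N$.
\item A \emph{key} $K$. It is either $\bot$ or a triple $(b,s,v)$ with $b\in\{2,4,8,\dots\}$, $s\in\mathbb N$, $s+3b\le c$ and $v\in\mathbb R$. Triples are ordered lexicographically by $(b,-s,v)$, and $\bot$ is the least key. The period is $B=b$, or $B=1$ if $K=\bot$.
\item A \emph{certificate} $(g,\varphi)\in\{0,\dots,c\}\times\{0,1\}$, equal to $(0,0)$ if $K=\bot$.
\item A \emph{table} of \emph{records} $(v,h)\in\mathbb R\times\mathbb N$, indexed by distinct \emph{stamps} $t\in\mathbb N$ with
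\begin{equation}\label{eq:table}
B\mid 2t,\qquad h\le c-t<12B .
\end{equation}
We call $v$ the value and $c-t$ the \emph{age} of the record.
\end{itemize}
The blank state has $c=0$, $K=\bot$ and an empty table. By \eqref{eq:table} a table has at most $24$ records. A state therefore contains at most $25$ real values and a constant number of integers, none larger than the clock. Real values are only compared and copied.

The integer $h$ is meant to be the age at which the value last increased. The integer $g$ is meant to be the distance to the agents that created the key, and $\varphi$ marks long shortest paths leading away from them. Agent $i$ \emph{runs the test} whenever all agents of $\Nb^i$ have the same clock and the same key $K\ne\bot$. The test passes if the following hold:
\begin{itemize}
\item[(T1)] $|g^j-g^i|\le1$ for every neighbor $j$;
\item[(T2)] either $(g^i,\varphi^i)=(0,1)$, or some neighbor has $g^j=g^i-1$;
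\item[(T3)] if $\varphi^i=1$ and $g^i<3B-1$, then some neighbor has $(g^j,\varphi^j)=(g^i+1,1)$.
\end{itemize}

\begin{protocol}[CDMC]\label{p:compact}
At time $k$, agent $i$ gathers the states of $\Nb^i$ and computes its next state as follows.
\begin{enumerate}
\item \emph{Reset.} If it runs the test and fails, it becomes blank and skips the other steps.
\item \emph{Clock.} Its new clock is $c=1+\min_{j\in\Nb^i}c^j_k$. Each gathered state with clock different from $c-1$, including its own, is treated below as having key $\bot$, certificate $(0,0)$ and an empty table.
\item \emph{Merge.} For each stamp $t$ in the gathered tables, let $v$ be the largest value with that stamp. If the agent's own record with stamp $t$ has value $v$, it is kept. Otherwise the new record is $(v,c-t)$ if some gathered record with stamp $t$ equals $(v,c-t-1)$, and $(v,0)$ if not. The record $(u^i_k,0)$ is added with stamp $c$.
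\item \emph{Key.} A merged record $(v,h)$ with stamp $t$ \emph{proposes} the key $(b,t,v)$ if $h=c-t=3b$, $b\in\{2,4,8,\dots\}$ and $b\mid2t$. The new key is the largest among the gathered keys and the proposals. Let $B$ be its period.
\item \emph{Prune.} Records with $B\nmid2t$ or $c-t\ge12B$ are deleted.
\item \emph{Certify.} If the new key $(B,s,v)$ differs from the agent's old key, then $g=c-s-3B$, and $\varphi=1$ exactly when the table has the record $(v,3B-g)$ with stamp $s$. Otherwise the certificate is unchanged.
\end{enumerate}
\emph{Output.} A record $(v,h)$ of age $a$ is \emph{eligible} if
\begin{equation}\label{eq:eligible}
a<B+\max\{h,\,2B-1\}.
\end{equation}
The output is the value of the oldest eligible record, or $0$ if there is none.
\end{protocol}

\begin{theorem}[CDMC Protocol: Tracking Error]\label{th:main}
Let the agents run Protocol~\ref{p:compact} under Assumptions~\ref{as:dwell}--\ref{as:rate}, from arbitrary states at time $k_0$. Then, for $k_0+12\delta+8\le k\le k_0+\Upsilon$ and every agent $i$,
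\[
|y^i_k-\bar u_k|\le2\eta_i\Pi\le2\delta\Pi .
\]
\end{theorem}
\begin{IEEEproof}See the Appendix.\end{IEEEproof}

\begin{corollary}[Steady State Error]\label{co:steady}
Consider either protocol under Assumption~\ref{as:dwell} alone, with $T^c=\delta+1$ or $T^c=12\delta+8$ respectively. For $k_0+T^c\le k\le k_0+\Upsilon$ we have $e_k\le2\delta\Pi_k$, where $\Pi_k$ is the largest one-step change of an input within $[\max\{k_0,k-2\delta\},k]$. In particular, $e_k=0$ if the inputs are constant on that interval.
\end{corollary}
\begin{IEEEproof}
The proofs of Theorems~\ref{th:fast} and~\ref{th:main} use Assumption~\ref{as:rate} only on that interval.
\end{IEEEproof}

\section{Lower Bounds}

In the next theorem the protocol may use any amount of memory and may know $\Pi$. In part~1), the convergence time may depend on the graph and on the states and inputs at time $k_0$, as it does in \eqref{eq:source}, but not on later inputs.

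\begin{theorem}[Limits on Error and Time]\label{th:lower}
Consider a protocol \eqref{eq:model} under Assumptions~\ref{as:dwell}--\ref{as:rate} with $\Upsilon=\infty$, and let $\delta\ge1$.
\begin{enumerate}
\item If it has error bounds $\varepsilon_1$ on the triangle and $\varepsilon_\delta$ on the cycle with $2\delta+1$ agents, for all admissible inputs, then
\begin{equation}\label{eq:lower}
\varepsilon_1+\varepsilon_\delta\ge2(\delta+1)\Pi .
\end{equation}
\item If, on a graph of diameter $\delta$, one finite error bound and one convergence time $T^c$ hold for all initial states and admissible inputs, then $T^c\ge\delta+1$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}See the Appendix.\end{IEEEproof}

The bound $\varepsilon_\delta=2\delta\Pi$ gives equality in \eqref{eq:lower} for every $\delta$. It can therefore be lowered at some diameter only by exceeding it on the triangle. Moreover, any protocol with $\varepsilon_1<\infty$ has $\liminf_{\delta\to\infty}\varepsilon_\delta/\delta\ge2\Pi$. EDMC attains $(\delta+1)\Pi$ when $\delta$ is known exactly, so not knowing the diameter costs asymptotically a factor of two.

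Table~\ref{tab} collects the guarantees. For the line network considered in \cite{DFG}, with $\delta=5$, $\Pi=0.02$, $\alpha=0.03$ and $H=1.8$, formula \eqref{eq:source} guarantees error $0.27$ after $180$ steps. Theorem~\ref{th:main} guarantees $0.20$ after $68$ steps, and Theorem~\ref{th:fast} after $6$. ADMC still uses less memory, and its time bound is the smaller one when $H$ is small.

\begin{table}[h]
\centering
\caption{Guarantees of the four protocols}\label{tab}
\begin{tabular}{@{}lccccc@{}}
\toprule
&Requires&Convergence time&Tracking error&Steady state error&Storage\\
\midrule
ADMC \cite{DFG}&$\alpha>\Pi$&$\max\{\delta,\lceil H/(\alpha-\Pi)\rceil\}$&$(\delta+1)\Pi+\alpha\delta$&$\alpha\delta$&1 real\\
EDMC \cite{DFG}&$\Delta\ge\delta$&$O(\Delta)$&$(\Delta+1)\Pi$&0&$\Delta+1$ reals\\
FDMC&--&$\delta+1$&$2\delta\Pi$&0&growing\\
CDMC&--&$12\delta+8$&$2\delta\Pi$&0&25 reals, $O(1)$ integers\\
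\bottomrule
\end{tabular}
\end{table}

\section{Dynamic Min-Consensus and Size Estimation}

Running either protocol on the inputs $-u^i_k$ and negating the outputs tracks $\min_iu^i_k$ with the same guarantees.

For size estimation we follow \cite{DFG} and use the statistical method of \cite{VPS}. On arrival, each agent draws $p\ge3$ independent uniform numbers in $(0,1)$. It uses them as constant inputs to $p$ copies of Protocol~\ref{p:compact}, with outputs $y^{i1}_k,\dots,y^{ip}_k$. No bound on the diameter is needed.

\begin{corollary}[Size Estimation]
Let Assumption~\ref{as:dwell} hold with $n$ agents, and let the sequence of graphs be fixed independently of the draws. For $k_0+12\delta+8\le k\le k_0+\Upsilon$, the estimate
\[
\hat n^i_k=\frac{p-1}{-\sum_{l=1}^p\ln y^{il}_k}
\]
is the same at all agents, and has mean $n$ and variance $n^2/(p-2)$.
\end{corollary}
\begin{IEEEproof}
By Corollary~\ref{co:steady}, each output is the exact maximum of $n$ uniform numbers. The denominator $Z$ is thus a sum of $p$ independent exponential variables of rate $n$. Hence $\mathbb E[Z^{-1}]=n/(p-1)$ and $\mathbb E[Z^{-2}]=n^2/((p-1)(p-2))$.
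\end{IEEEproof}

\section{Conclusions}

On undirected networks that stay fixed for a time proportional to their diameter, dynamic max-consensus needs no tuning and no compromise between steady-state error and speed. The error $2\delta\Pi$, which is sharp in the sense of Theorem~\ref{th:lower}, is attained with a constant number of variables. The number of bits is not constant, because the clock grows with time. We leave open whether the same guarantees hold with integers bounded in terms of $\delta$, whether Theorem~\ref{th:main} extends to directed graphs, and how far its constant $12$ can be reduced.

\appendix

States at time $k$ do not depend on the future, so we take $\Upsilon=\infty$ throughout.

\begin{IEEEproof}[Proof of Theorem~\ref{th:fast}]
Let $\eta=\eta_i$ and $q=k-k_0\ge\eta+1$. Unrolling the recursion gives
\[
x^{i\ell}_k=\max_{d(i,j)\le\ell}u^j_{k-\ell-1}\quad(\ell<q),\qquad
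x^{i\ell}_k=\max_{d(i,j)\le q}x^{j,\ell-q}_{k_0}\quad(\ell\ge q).
\]
In both cases $x^{i,\ell-1}_{k-1}$ is the maximum of the same quantities over a ball of radius one less. If $\ell>\eta$, both balls are the whole network. The index selected at time $k$ therefore satisfies $1\le\ell^*\le\eta$, and
\[
y^i_k\le\bar u_k+(\eta+1)\Pi\le\bar u_k+2\eta\Pi .
\]
For $\ell^*<\ell\le\eta$ we have $x^{i\ell}_k\le x^{i,\ell-1}_{k-1}\le x^{i,\ell-1}_k+\Pi$. Hence
\[
\bar u_k-(\eta+1)\Pi\le\bar u_{k-\eta-1}=x^{i\eta}_k\le y^i_k+(\eta-1)\Pi,
\]
which gives $\bar u_k-y^i_k\le2\eta\Pi$.
\end{IEEEproof}

\subsection*{Lemmas for Theorem~\ref{th:main}}

An \emph{aligned run} is an execution of Protocol~\ref{p:compact} from arbitrary states with equal clocks, in which tests are evaluated but cause no reset. We measure its time by the common clock and call the initial time $k_1$. The \emph{sample} $w^j_t$ is the value that agent $j$ adds with stamp $t>k_1$, normally $u^j_{t-1}$. We also allow samples to be omitted: no record is then added, and $w^j_t=-\infty$. A stamp $t>k_1$ is \emph{fresh}, and so are the records with that stamp and the keys $(b,t,v)$. A fresh stamp is \emph{complete} if no sample with that stamp is omitted.

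By step 4, keys, and hence periods, are monotone:
\begin{equation}\label{eq:mono}
K^i_k\ge K^j_{k'}\quad\text{whenever } d(i,j)\le k-k'.
\end{equation}
For a fresh stamp $t$, let $\mu(t)$ be the largest power of two dividing $2t$. Define
\[
m^i_t(a)=\max_{d(i,j)\le a}w^j_t,\qquad
r^i_t(a)=\min\{d(i,j):w^j_t=m^i_t(a)\},
\]
the latter only when $m^i_t(a)$ is finite. In that case let $z_0,\dots,z_r=i$ be a path of length $r=r^i_t(a)$ from an agent with sample $m^i_t(a)$. For $0\le q\le r$,
\begin{equation}\label{eq:path}
m^{z_q}_t(q)=m^i_t(a),\qquad r^{z_q}_t(q)=q,\qquad B^{z_q}_{t+q}\le B^i_{t+a}.
\end{equation}
The first relation holds because the ball of radius $q$ about $z_q$ contains $z_0$ and lies in the ball of radius $r$ about $i$. The second follows from the minimality of $r$, and the third from \eqref{eq:mono}.

The first lemma shows that pruning does not corrupt the records that matter.

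\begin{lemma}[Records]\label{le:records}
In an aligned run, let $t$ be fresh, $0\le a<6\mu(t)$, $k=t+a$ and $B^i_k\le\mu(t)$. Write $m=m^i_t(a)$ and $r=r^i_t(a)$.
\begin{itemize}
\item[(a)] If $i$ has a record $(v,h)$ with stamp $t$ at time $k$, then $v=m$ and $h\in\{0,r\}$.
\item[(b)] If $m$ is finite, then $K^i_k\ge(b,t,m)$ for every $b\in\{2,4,\dots\}$ with $3b\le r$. In particular, $r<6B^i_k$.
\item[(c)] If $m$ is finite and $a\le2r+1$, then $i$ has the record $(m,r)$ with stamp $t$ at time $k$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
We use induction on $a$ and omit the stamp $t$. The case $a=0$ is immediate. Let $a\ge1$. By \eqref{eq:mono}, the induction hypothesis applies at age $a-1$ to all agents of $\Nb^i$. If $m=-\infty$, none of them has a record and there is nothing to prove. Let $m$ be finite.

Suppose $j\in\Nb^i$ has no record at age $a-1$ although $m^j(a-1)$ is finite. By (c), $a-1\ge2r^j(a-1)+2$. Therefore
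\begin{equation}\label{eq:quiet}
a\ge3,\qquad m^j(a-1)=m^j(a-3).
\end{equation}
Every $j'\in\Nb^i$ is within distance $2$ of $j$, so $m^j(a-1)\le m^{j'}(a-1)$. Missing records thus do not affect the maximum: if $i$ gathers any record, the merged value is $\max_{j\in\Nb^i}m^j(a-1)=m$.

\emph{Case $r=a$.} By \eqref{eq:path} and (c), a neighbor $j$ has $r^j(a-1)=a-1$ and the record $(m,a-1)$. The old record of $i$, if any, has a smaller value. So the merged record is $(m,a)$. For $3b<a$, claim (b) follows from (b) for $j$ and \eqref{eq:mono}. For $3b=a$, the inequality $a<6\mu(t)$ gives $b\le\mu(t)$, so $i$ itself proposes $(b,t,m)$.

\emph{Case $r<a$.} Here $m^i(a-1)=m$ and $r^i(a-1)=r$, so (b) follows by induction. If $i$ had a record at age $a-1$, the merge keeps it. If $a\le2r+1$, it did have one, namely $(m,r)$. If it had none, \eqref{eq:quiet} for $i$ gives $m^j(a-2)\ge m^i(a-3)=m$ for all $j\in\Nb^i$. By (a), no gathered record equals $(m,a-1)$, and a merged record has $h=0$.

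This proves (a) and (b); the last assertion of (b) follows by considering $b=2B^i_k$. Finally, if $a\le2r+1$, then $a<12B^i_k$ by (b), and $B^i_k\mid2t$. The merged record $(m,r)$ is then not pruned, which proves (c).
\end{IEEEproof}

\begin{lemma}[Certificates]\label{le:test}
In an aligned run the following hold.
\begin{itemize}
\item[(a)] If all agents have the same key, of period $b\ge2$, and all pass the test, then $3b-1\le\delta$.
\item[(b)] If some agent has a fresh key of period $b$, then $3b\le\delta$. Every test run on a fresh key passes.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
(a) By (T2), an agent with least $g$ has certificate $(0,1)$. Repeated use of (T3) gives an agent with $g=3b-1$. By (T1), these two agents are at distance at least $3b-1$.

(b) Let $K=(b,t,v)$ be the key, so that $b\le\mu(t)$. We refer to time $t+a$ as age $a$. The key $K$ can be proposed only at age $3b$. Let $W\neq\emptyset$ be the set of agents with key $K$ at that age, and let $S=\{j:w^j_t=v\}$. Each $z\in W$ has the record $(v,3b)$ and the certificate $(0,1)$. By Lemma~\ref{le:records}(a),
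\begin{equation}\label{eq:W}
m^z_t(3b)=v,\qquad d(z,S)=3b\qquad(z\in W).
\end{equation}
In particular $3b\le\delta$.

An agent $i$ cannot have key $K$ before age $3b+d(i,W)$, and its key is at least $K$ from that age on. If it ever has key $K$, it therefore acquires it exactly at that age, and $g^i=d(i,W)$ for as long as it keeps it. This proves (T1) and (T2).

For (T3), let $i$ run the test on $K$ with $\varphi^i=1$ and $g=g^i\le3b-2$. Put $a=3b+g$ and $\sigma=3b-g-1\ge1$. At age $a$, agent $i$ had the record $(v,\sigma+1)$. By Lemma~\ref{le:records}(a), $m^i_t(a)=v$ and $d(i,S)=\sigma+1$. Choose a neighbor $j$ with $d(j,S)=\sigma$. By \eqref{eq:W}, $d(j,W)\ge3b-\sigma=g+1$, so $d(j,W)=g+1$. Agent $j$ has key $K$ during the test. It thus acquired $K$ at age $a+1<6b$, and Lemma~\ref{le:records} applies to $j$ up to that age. It remains to show that $j$ then had the record $(v,\sigma)$.

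First, $m^j_t(a+1)=v$. Otherwise this maximum is some $v'>v$. Since $m^j_t(a-1)\le m^i_t(a)=v$, we would have $r^j_t(a+1)\ge a\ge3b$. Lemma~\ref{le:records}(b) would give $j$ a key at least $(b,t,v')>K$ at age $a+1$, a contradiction. By Lemma~\ref{le:records}(c), $j$ has the record $(v,\sigma)$ at age $\sigma$. No gathered value exceeds $v$ up to age $a+1$, so $j$ keeps this record unless it is pruned for its age. It thus suffices to show that
\begin{equation}\label{eq:keep}
a'<12B^j_{t+a'}\qquad(\sigma\le a'\le a+1).
\end{equation}
This is clear for $a'<12$. Otherwise let $b'$ be the largest power of two with $6b'\le a'$, so that $2\le b'<b$. There is a path $z_0,\dots,z_{3b}$ from $S$ through $j=z_\sigma$ and $i$ to $W$. By \eqref{eq:path}, \eqref{eq:W} and Lemma~\ref{le:records}(b), agent $z_{3b'}$ has period at least $b'$ at age $3b'$. By \eqref{eq:mono}, so does $j$ from age
\[
3b'+|3b'-\sigma|=\max\{\sigma,\,6b'-\sigma\}\le a'
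\]
on. Since $a'<12b'$, this proves \eqref{eq:keep}.
\end{IEEEproof}

Call a period $B$ \emph{small} if $B=1$ or $3B-1\le\delta$.

\begin{lemma}[Output]\label{le:output}
In an aligned run, suppose that at time $k$ agent $i$ has a small period and only fresh records, and that the stamps $k-2\eta_i+1,\dots,k$ are complete. Then $|y^i_k-\bar u_k|\le2\eta_i\Pi$.
\end{lemma}
\begin{IEEEproof}
Write $\eta=\eta_i$ and $B=B^i_k$. Since $\eta\ge1$ and $\delta\le2\eta$, we have $3B-1\le2\eta$, and hence $B\le\eta$.

\emph{Step 1: the selected record has age at least $2B-1$.} Take the multiple $t$ of $B$ with $2B-1\le k-t\le3B-2$. This stamp is complete, and a record with this stamp is eligible. We show that $i$ has one. It suffices to find agents $z_t,\dots,z_k=i$ with $z_{q-1}\in\Nb^{z_q}$ and
\begin{equation}\label{eq:carry}
q-t<12B^{z_q}_q\qquad(t\le q\le k).
\end{equation}
Indeed, their periods divide $B$ by \eqref{eq:mono}, so the stamp $t$ added by $z_t$ is carried to $i$.

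Follow the key of $i$ backward in time, moving at each step to an agent from which it was gathered. The period stays $B$, so \eqref{eq:carry} holds. Either we reach time $t$, or we reach an agent that proposed this key $(B,s,v)$ at time $s+3B\in(t,k]$. In the latter case $s\le k-3B<t$. We then follow records with stamp $s$ backward until time $t$. An agent $z_q$ with such a record satisfies $q-t<q-s<12B^{z_q}_q$, as required.

\emph{Step 2: upper estimate.} Let the selected record $(y^i_k,h)$ have age $a^*$ and stamp $t^*=k-a^*$. We first check that Lemma~\ref{le:records} applies to it. We have $B\le\mu(t^*)$ by \eqref{eq:table}. The age condition needs more care, because $\mu(t^*)=B$ is possible. We therefore use the following facts, which hold for fresh records of any age. Every value with stamp $t^*$ is a sample with that stamp. Moreover, if $h>0$, the merge rule gives agents $z_0,\dots,z_h=i$, consecutive ones being adjacent, such that $z_q$ has the record $(y^i_k,q)$ at age $q$.

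In fact, Lemma~\ref{le:records}(a) and (c) remain true for $6\mu(t)\le a<12\mu(t)$, as we now verify. In this range replace (b) by the statement that $K^i_k\ge(b,t,m)$ for all $b\in\{2,4,\dots\}$ with $3b\le r$ and $b\le\mu(t)$. The induction proving Lemma~\ref{le:records} used $a<6\mu(t)$ only to obtain $b\le\mu(t)$, which is now part of the statement. It used $r<6B^i_k$ only to show that $a<12B^i_k$ when $a\le2r+1$. If $r<6B^i_k$, this holds as before. Otherwise the modified (b) forces $B^i_k=\mu(t)$, and $a<12B^i_k$ holds by assumption. The induction therefore continues up to age $12\mu(t)-1$.

By \eqref{eq:table}, $a^*<12B\le12\mu(t^*)$. Hence $y^i_k=m^i_{t^*}(a^*)$ and $h\le\eta$. By \eqref{eq:eligible} and Step~1,
\begin{equation}\label{eq:astar}
2B-1\le a^*\le\max\{\eta+B-1,\,3B-2\}\le2\eta-1 .
\end{equation}
The output is thus an input at time $k-a^*-1\ge k-2\eta$, and $y^i_k\le\bar u_k+2\eta\Pi$.

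\emph{Step 3: older stamps bring no recent news.} Let $t$ satisfy $B\mid2t$, let $a=k-t$ satisfy $a^*+B\le a\le2\eta-1$, and put $r=r^i_t(a)$. We claim that if $B\mid t$, or if $a<12B$, then
\begin{equation}\label{eq:nonews}
r\le a-B .
\end{equation}
More generally, we prove \eqref{eq:nonews} under the same alternative whenever $a>a^*$ and $2B\le a\le2\eta-1$. Suppose $r>a-B$. If $B\mid t$, then $r<6B$: otherwise the agent $z_{6B}$ in \eqref{eq:path} would contradict Lemma~\ref{le:records}(b) at age $6B<6\mu(t)$. So $a<12B$ in either case. Also $r>a-B\ge a/2$. By Lemma~\ref{le:records}(c), as extended in Step~2, agent $i$ has the record $(m^i_t(a),r)$. This record is eligible and older than the selected one, a contradiction.

\emph{Step 4: lower estimate.} Put $F(a)=m^i_{k-a}(a)$, so that $y^i_k=F(a^*)$. If $a^*\ge\eta$, then $y^i_k=\bar u_{k-a^*-1}\ge\bar u_k-2\eta\Pi$ by \eqref{eq:astar}. Otherwise let $a_1<\dots<a_l$ list the ages $a>a^*$ with $B\mid k-a$, up to the first one that is at least $\eta$, and put $a_0=a^*$. Then $a_q-a_{q-1}\le B$ and $2B\le a_q\le\eta+B-1\le2\eta-1$ for $q\ge1$. By Step~3, the maximum defining $F(a_q)$ is attained within distance $a_q-B\le a_{q-1}$. Hence
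\[
F(a_q)=m^i_{k-a_q}(a_{q-1})\le F(a_{q-1})+(a_q-a_{q-1})\Pi .
\]
Since $F(a_l)=\bar u_{k-a_l-1}$, summing over $q$ gives
\[
\bar u_k-y^i_k\le(2a_l-a^*+1)\Pi\le\big(2(\eta+B-1)-(2B-1)+1\big)\Pi=2\eta\Pi .
\]
Only inputs at times in $[k-2\eta,k]$ were compared.
\end{IEEEproof}

\begin{lemma}[Initial data]\label{le:stale}
Consider an aligned run and put $k_2=k_1+4\delta+8$. If no test fails up to time $k_2+3\delta$, then no test ever fails, and from time $k_2$ on all records are fresh and all periods are small.
\end{lemma}
\begin{IEEEproof}
Let $K^*_k$ be the largest key in the network. It is nondecreasing, and it changes only when its period increases. Indeed, a key of period $b$ proposed at time $k$ has stamp $k-3b$. Every key of period $b$ present at time $k-1$ has a smaller stamp, and is therefore larger.

Suppose the period $b$ of $K^*_{k_2}$ is not small, so that $3\delta<12b$. All ages are below $12b$ at time $k_2$, and hence below $24b$ up to time $k_2+3\delta$. Proposals in this interval thus have period at most $4b$, and $K^*$ changes at most twice. It follows that $K^*$ is constant on $[k',k'+\delta]$ for some $k'\in[k_2,k_2+2\delta]$; one may take $k_2$ or the time of one of the changes. At time $k'+\delta$ all agents have this key. By Lemma~\ref{le:test}(a) a test fails, a contradiction.

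So all periods at time $k_2$ are small, and all ages are below $\max\{12,4\delta+4\}\le k_2-k_1$. All records are thus fresh at time $k_2$ and afterwards. All later proposals are fresh, so periods stay small by Lemma~\ref{le:test}(b).

Finally, let $i$ run the test on a key $K$ at a time $k>k_2+\delta$. By \eqref{eq:mono}, $K\ge K^*_{k_2}$. If $K>K^*_{k_2}$, then $K$ is fresh and the test passes. Otherwise all agents of $\Nb^i$ have had key $K$, with unchanged certificates, since time $k_2+\delta$. The same test passed at that time.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
We return to the actual execution. Say that an agent \emph{resets at time} $\rho>k_0$ if it fails the test at time $\rho-1$, and so is blank at time $\rho$. Define its \emph{origin} by $o^i_k=k-c^i_k$. Then $o^i_{k+1}=k+1$ after a reset, and $o^i_{k+1}=\max_{j\in\Nb^i}o^j_k$ otherwise. All initial origins are at most $k_0$.

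$\bullet$ \emph{The first reset.} If nobody resets up to time $k_0+\delta$, the clocks then agree. Up to a shift of time, the execution from there until the first reset is an aligned run with no omitted samples. If there is never a reset, Lemmas~\ref{le:stale} and~\ref{le:output} give the claim for $k\ge k_0+5\delta+8$. Otherwise, by Lemma~\ref{le:stale}, the first reset occurs at a time
\[
\rho_1\le k_0+\delta+(4\delta+8)+3\delta+1=k_0+8\delta+9 .
\]

$\bullet$ \emph{After a reset.} Let $R\ne\emptyset$ be the set of agents that reset at some time $\rho$. Consider the aligned run that starts from blank states at clock $0$ and has samples
\[
w^j_t=u^j_{\rho+t-1}\ \text{ if } t\ge d(j,R),\qquad w^j_t=-\infty\ \text{ otherwise.}
\]
All its records, and all its keys other than $\bot$, are fresh. By Lemma~\ref{le:test}(b), its periods are small and its tests pass. At clock $t$, every agent with $d(j,R)>t$ has key $\bot$ and an empty table.

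We claim that whenever $o^i_k=\rho$, the actual state of $i$ equals its state at clock $k-\rho$ in this run. This is clear for $k=\rho$. Let $o^i_{k+1}=\rho$ with $k\ge\rho$. No agent of $\Nb^i$ has origin above $\rho$ at time $k$. Those with origin $\rho$ are therefore exactly those with $d(j,R)\le k-\rho$, and their states agree in the two executions by induction. Step 2 treats the others as having key $\bot$ and an empty table, which is what they have in the aligned run. Since $d(i,R)\le k+1-\rho$, agent $i$ adds the same sample in both executions. This proves the claim.

$\bullet$ \emph{The last reset.} A test involves only agents with equal origins. By the claim, an agent with origin above $k_0$ never fails a test. From time $\rho_1+\delta$ on, all origins exceed $k_0$. Hence there is a last reset, at a time $\rho\le\rho_1+\delta$. From time $\rho+\delta$ on, all agents have origin $\rho$, and the execution coincides with the corresponding aligned run. In that run all stamps $t\ge\delta$ are complete. Lemma~\ref{le:output} therefore applies to every agent for $k\ge\rho+3\delta-1$, and $\rho+3\delta-1\le k_0+12\delta+8$.
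\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:lower}]
Let $k_0=0$. By \eqref{eq:model}, $y^i_k$ can depend on $u^j_q$ only if $q\le k-1-d(i,j)$.

1) Start all agents of both graphs in the same state, with input $0$. Choose $k\ge\delta+1$ at least as large as both convergence times, and put $\tau=k-\delta-1$. Give every agent the input $-\Pi\max\{q-\tau,0\}$ at time $q$. Both graphs are $2$-regular, so by induction all agents of both have the same state at each time. Let $y$ be their output at time $k$. The bound on the triangle gives $y\le-(\delta+1)\Pi+\varepsilon_1$.

On the cycle with $2\delta+1$ agents, choose $i,j$ at distance $\delta$, and change the input of $j$ to $+\Pi\max\{q-\tau,0\}$. Inputs up to time $\tau$ are unchanged, so $y^i_k=y$ still holds. Now $\bar u_k=(\delta+1)\Pi$, and therefore $y\ge(\delta+1)\Pi-\varepsilon_\delta$. The two inequalities give \eqref{eq:lower}.

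2) Choose $i,j$ at distance $\delta$ and fix the initial states. The output $y^i_\delta$ does not depend on the input of $j$. A large enough constant input at $j$ makes $e_\delta$ exceed any given bound.
\end{IEEEproof}

\end{document}
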